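# Exact Limits on Parallelizing First-Order Optimizers over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel-in-time methods evaluate a long recurrence by refining all of its states at once. They are now applied to optimizers, both in test-time training layers and in Langevin samplers. Existing guarantees concern particular solvers, and do not say which optimizers can be parallelized or how well. We answer both questions for momentum methods, and more generally for linear first-order optimizers, run on a stream of smooth convex losses. The answer depends on the sign of one explicit margin. If the margin is negative, every randomized algorithm needs a number of rounds linear in the length of the stream. If it is positive, we find the exact optimal linear rate for optimizers with weight decay, and the exact leading constant of the round complexity for those without. A single splitting scheme attains both. We finish with closed forms for stochastic gradient descent, heavy ball and Nesterov's method.

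## I. Introduction

Consider an optimizer that processes losses $f_0,\dots,f_{T-1}:\mathbb R^d\to\mathbb R$ according to

$$x_t=-\sum_{r=0}^{t-1}h_{t-r}\nabla f_r(x_r),\qquad t=0,\dots,T. \tag{1}$$

Following [1], we identify it with its transfer function $H(z)=\sum_{i\ge1}h_iz^{-i}$. We write $|\cdot|$ for the Euclidean norm and impose the following conditions everywhere.

**Assumption 1.**

1. Each $f_t$ is convex, $\nabla f_t$ is $1$-Lipschitz, and $|\nabla f_t(0)|\le1$.
2. $H$ is a nonzero real rational function of the form $H(z)=\frac a{z-1}+G(z)$, where $a\ge0$ and all poles of $G$ lie in $|z|<1$.

The constants in the first item only fix the units. Minibatches and additive noise can be absorbed into $f_t$. The basic example is gradient descent with step $\eta>0$, momentum $\beta\in[0,1)$ and decay factor $\theta\in[0,1]$:

$$v_{t+1}=\beta v_t-\eta\nabla f_t(x_t),\qquad x_{t+1}=\theta x_t+v_{t+1},\qquad H(z)=\frac{\eta z}{(z-\theta)(z-\beta)}. \tag{2}$$

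This is the update of test-time training layers [2], [3] when their gates are constant. Weight decay, $\theta<1$, corresponds to $a=0$.

We want to compute $x_T$ in $k\ll T$ *rounds*. In a round, an algorithm submits up to $Q$ pairs $(t,y)$ and receives $f_t(y)$ and $\nabla f_t(y)$ for each. It may be randomized, and its other computations are unrestricted. If $\hat x$ is its output, the minimax error is

$$E(k,T)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{f_0,\dots,f_{T-1}}\mathbb E\,|\hat x-x_T| .$$

Our bounds hold uniformly over all finite $Q\ge T$.

Parallel Newton methods [4] are effective in practice, including for test-time training [5], and they terminate within $T$ iterations [6]. The authors of [7] ask which nonlinear recurrences can be parallelized efficiently. They relate the largest Lyapunov exponent to the conditioning of a least-squares reformulation. This explains the behavior of solvers built on that reformulation, but it neither identifies the best rate nor rules out other algorithms.

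Which optimizers of the form (1) can be parallelized, and exactly how well? Define

$$K(z)=1+H(z),\qquad m=\inf_{|z|=1,\,z\neq1}\operatorname{Re}K(z)=1-\frac a2+\min_{|z|=1}\operatorname{Re}G(z). \tag{3}$$

The condition $m>0$ is the circle criterion of absolute stability theory [8]. We prove the following classification.

**(A)** If $m>0$ and $a=0$, the optimal error decays linearly in $k$, uniformly in $T$, at the exact rate

$$\tau_*=\min_{\gamma>0}\ \max\left\{\sqrt{1-\min(\gamma,\gamma^{-1})},\ \ \max_{|z|=1}\left|\frac{K(z)-\gamma}{K(z)+\gamma}\right|\right\}. \tag{4}$$

**(B)** If $m>0$ and $a>0$, then for $\log T\ll\log(1/\varepsilon)\ll T$ the optimal number of rounds for error $\varepsilon$ is

$$(1+o(1))\sqrt{a\,\max\{4,1/m\}\;T\log(1/\varepsilon)}. \tag{5}$$

**(C)** If $m<0$, even a small constant error requires $\Omega(T)$ rounds.

The upper bounds come from Algorithm 1. It acts on sequences in $(\mathbb R^d)^T$, and a transfer function stands for the corresponding causal convolution.

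> **Algorithm 1** (splitting over the trajectory, parameter $\gamma\ge1$)
>
> Initialize $u^1=p^0=0$. For $j=1,\dots,k$:
>
> 1. $y^j=\gamma^{-1}u^j+(1-\gamma^{-1})p^{j-1}$
> 2. $g^j_t=\nabla f_t(y^j_t)$ for all $t$, in one round
> 3. $p^j=y^j-g^j$ and $w^j=u^j-2\gamma g^j$
> 4. $u^{j+1}=(K-\gamma)(K+\gamma)^{-1}w^j$
>
> Output $\hat x=-\sum_{t<T}h_{T-t}\,\hat g_t$, where $\hat g=-(K+\gamma)^{-1}w^k$.

Step 4 is a linear filter of fixed order, so a parallel scan performs it with $O(Td)$ work and $O(\log T)$ depth.

## II. Main results

We first recall two standard facts.

**Theorem 2** (see [9, Theorem 2.1.5]). *If $f$ is convex and $\nabla f$ is $1$-Lipschitz, then for all $y,y'$*

$$f(y')\ge f(y)+\langle\nabla f(y),y'-y\rangle+\tfrac12|\nabla f(y')-\nabla f(y)|^2. \tag{6}$$

*In particular, $\nabla f$ is cocoercive: $\langle\nabla f(y')-\nabla f(y),y'-y\rangle\ge|\nabla f(y')-\nabla f(y)|^2$.*

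The second fact follows from Parseval's identity. For $\Lambda>0$, give $(\mathbb R^d)^T$ the norm $\|u\|^2=\sum_{t<T}\Lambda^{2(T-t)}|u_t|^2$ and its inner product. If $S$ is a proper rational function with all poles in $|z|<\Lambda$, then

$$\|Su\|\le\max_{|z|=\Lambda}|S(z)|\,\|u\|,\qquad\langle u,Su\rangle\ge\min_{|z|=\Lambda}\operatorname{Re}S(z)\,\|u\|^2. \tag{7}$$

The earlier bounds closest to ours are the following. For the parallel Newton method, [7] proves a global linear rate with a prefactor that can be exponential in $T$. For overdamped Langevin dynamics with condition number $\kappa$, the Picard schemes of [10], [11] use a number of rounds linear in $\kappa$, up to logarithms. For gradient descent on one fixed quadratic, polynomial approximation gives $O(\sqrt{T\log(1/\varepsilon)})$ rounds [12]. The parallel lower bounds of [13]–[16] concern minimization and sampling rather than the trajectory of a prescribed optimizer.

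Algorithm 1 combines two known ideas. One is Peaceman–Rachford splitting [17], analyzed through the contraction of a reflection as in [18]. Splitting on whole trajectories has been used for circuits [19]. The other is the off-by-one inequality of [1], which underlies the triple momentum method [20] (see [21] for a proximal version). Here it lets one gradient call take the place of a proximal step.

**Theorem 3.** *Let $\Lambda>0$ exceed the moduli of all poles of $H$. Suppose $\gamma\ge1$ and $0<\tau<1$ satisfy*

$$1-\gamma^{-1}\le\tau^2,\qquad |K(z)-\gamma|\le\tau\,|K(z)+\gamma|\quad\text{for }|z|=\Lambda. \tag{8}$$

*Then, with $R=(1+\tau)/(1-\tau)$, Algorithm 1 obeys*

$$|\hat x-x_T|\le18R^6\,\tau^{k-1}\Big(\sum_{i=1}^T\Lambda^{2i}\Big)^{1/2}. \tag{9}$$

*Proof.* By (8), $\gamma\le R$, and on $|z|=\Lambda$ the value $K(z)$ lies in the disc with diameter $[\gamma/R,\gamma R]$. The minimum principle gives $\operatorname{Re}K\ge\gamma/R$ on $|z|\ge\Lambda$, so $K+\gamma$ has no zeros there. By (7), the filter in step 4 has norm at most $\tau$, and $\|(K+\gamma)^{-1}\|\le1/\gamma$. Also $H$, $K+1$ and $K+\gamma$ are all bounded by $2\gamma R$.

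Let $x^*=(x_t)_{t<T}$ be the true trajectory and $g^*$ its gradients. Put

$$p^*=x^*-g^*=-Kg^*,\qquad u^*=p^*+\gamma g^*,\qquad w^*=p^*-\gamma g^*.$$

With $y^*=x^*$, these form a fixed point of steps 1–4. A tilde denotes the difference from this fixed point. Define

$$D_j=\sum_{t<T}\Lambda^{2(T-t)}\Big(f_t(y^j_t)-f_t(x_t)-\langle g^*_t,y^j_t-x_t\rangle-\tfrac12|\tilde g^j_t|^2\Big).$$

Apply (6) to the pairs $(x^*,y^j)$, $(y^j,x^*)$ and, for $j\ge2$, $(y^j,y^{j-1})$. This gives

$$0\le D_j\le\langle\tilde g^j,\tilde p^j\rangle,\qquad D_j-D_{j-1}\le\langle\tilde g^j,\tilde p^j-\tilde p^{j-1}\rangle .$$

Steps 1 and 3 imply $\tilde u^j-\gamma\tilde g^j=\tilde p^j+(\gamma-1)(\tilde p^j-\tilde p^{j-1})$. Hence, for $j\ge2$,

$$\|\tilde w^j\|^2=\|\tilde u^j\|^2-4\gamma\langle\tilde g^j,\tilde u^j-\gamma\tilde g^j\rangle\le\tau^2\|\tilde w^{j-1}\|^2-4\gamma^2\big(D_j-(1-\gamma^{-1})D_{j-1}\big).$$

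So $\Psi_j=\|\tilde w^j\|^2+4\gamma^2D_j$ satisfies $\Psi_j\le\tau^2\Psi_{j-1}$.

We next bound $\Psi_1$. Since $y^1=0$, cocoercivity gives $\langle g^*-g^1,\,g^1-Kg^*\rangle\ge0$. Therefore

$$(\gamma/R)\|g^*\|^2\le\langle g^*,Kg^*\rangle\le\langle g^1,(K+1)g^*\rangle,$$

and $\|g^*\|\le2R^2\|g^1\|$. It follows that $\|\tilde w^1\|\le6\gamma R^3\|g^1\|$ and $D_1\le\frac12\|x^*\|^2\le8\gamma^2R^6\|g^1\|^2$. Thus $\Psi_1^{1/2}\le9\gamma^2R^3\|g^1\|$.

Finally, by Cauchy–Schwarz and Parseval,

$$|\hat x-x_T|\le\Big(\sum_ih_i^2\Lambda^{-2i}\Big)^{1/2}\|\hat g-g^*\|\le2R\,\|\tilde w^k\|\le 18\gamma^2R^4\tau^{k-1}\|g^1\|.$$

Using $\gamma\le R$ and $|g^1_t|\le1$ yields (9). ∎

Values $\gamma<1$ enter (4) through a symmetry. Let $a=0$ and $m>0$. Then $K$ has no zeros in $|z|\ge1$, so $1/K-1$ is again an optimizer with $a=0$ and positive margin. The losses $\frac12|x|^2-f_t(x)$ satisfy Assumption 1, and their gradients along the trajectory are $g'=x-g=-Kg$. Hence $x=-(K^{-1}-1)g'$. The two problems have the same trajectory and equivalent oracles, so

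$$E(k,T)\ \text{and}\ \tau_*\ \text{are unchanged by}\ K\mapsto1/K, \tag{10}$$

where $\gamma$ becomes $1/\gamma$ in (4).

We now obtain the upper bounds in (A) and (B). Write $\bar m=\min\{1,4m\}$. By the *intermediate regime* we mean $T\to\infty$ with $k/T\to0$ and $k^2/(T\log T)\to\infty$.

**Corollary 4.** *Let $m>0$.*

*(A) If $a=0$, then $0<\tau_*<1$. For each $\tau>\tau_*$ there is a $C$ such that $E(k,T)\le C\tau^k$ for all $k,T\ge1$.*

*(B) If $a>0$, then $\log E(k,T)\le-(1-o(1))\,\bar mk^2/(4aT)$ in the intermediate regime.*

*Proof.* (A) The objective in (4) is continuous and positive. It is below $1$ at $\gamma=1$ and tends to $1$ as $\gamma\to0$ or $\infty$. So the minimum is attained and lies in $(0,1)$. By (10), we may assume it is attained at some $\gamma\ge1$. For $\tau\in(\tau_*,1)$, continuity shows that (8) holds for some admissible $\Lambda<1$. The sum in (9) is then bounded independently of $T$.

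(B) Fix $0<m'<\bar m$ and set

$$b=\frac{m'k}{aT},\qquad\tau^2=1-b,\qquad\gamma=\frac{m'}b,\qquad\Lambda^2=1+\frac{ab^2(1+b)}{m'(2-b)} .$$

Since $b\to0$, eventually $\gamma\ge1$. The first condition in (8) holds because $m'<1$. The second is equivalent to

$$b^2|K|^2/m'+m'\le(4-2b)\operatorname{Re}K. \tag{11}$$

Let $P=a/(z-1)$. The identity $\operatorname{Re}\frac1{z-1}=-\frac12+\frac{|z|^2-1}{2|z-1|^2}$ and the boundedness of $G$ give, uniformly on $|z|=\Lambda$,

$$\operatorname{Re}K\ge m-o(1)+\frac{\Lambda^2-1}{2a}|P|^2,\qquad|K|^2\le(1+b)|P|^2+O(1/b).$$

When these bounds are inserted into (11), the terms in $|P|^2$ cancel. What remains is $m'+O(b)\le4m-o(1)$, which eventually holds. Now (9) gives

$$\log E\le-\frac{bk}2+(1+o(1))\frac{ab^2T}{4m'}+O(\log T)=-(1-o(1))\frac{m'k^2}{4aT}.$$

Let $m'\uparrow\bar m$. ∎

For the lower bounds we prescribe a trajectory, and then build losses that produce it while revealing only one subspace per round. The losses are smoothed maxima of affine functions, a form used in [22] for the exact complexity of minimization. The random embedding and the radial term that handles distant queries follow [13]–[15].

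A *chain* with $n$ levels consists of a Euclidean space $V=V_1\oplus\dots\oplus V_n$ and signals $g_j^+,g_j^-:\mathbb Z\to V_j$. Put $g_j=g_j^+-g_j^-$ and $g=\sum_jg_j$, and assume $\sum_{r<0}|g(r)|<\infty$. Define

$$\bar x(t)=-\sum_{r<t}h_{t-r}\,g(r),\qquad p=\bar x-g.$$

From here on, a subscript $j$ denotes the component in $V_j$. At each time let

$$\mathrm{In}_j=\langle g_j^-,p_j\rangle,\qquad\mathrm{Out}_j=\langle g_j^+,p_j\rangle-\langle g_j^+,g_j^-\rangle_+,$$

$$S_i=\sum_{j=i}^n(\mathrm{Out}_j-\mathrm{In}_{j+1}),\qquad s_i=\sum_{j<i}g_j-g_i^-.$$

Here $(\cdot)_+$ is the positive part, $g^-_{n+1}=0$ and $\mathrm{In}_{n+1}=0$. In particular $s_{n+1}=g$. The chain is *feasible* if $|g_1^-(t)|\le1$ and $S_i(t)\ge0$ for all $i$ and all $0\le t<T$.

**Lemma 5.** *Consider a feasible chain with $n=k+1$ levels.*

1. *If $m>0$, then $E(k,T)\ge\frac12|\bar x_n(T)|-CT\sum_{r<0}|g(r)|$, where $C$ depends only on $H$.*
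2. *Suppose $g(t)=0$ for $t<0$, and $S_i(t)>0$ whenever $0\le t<T$ and $s_i(t)\ne g(t)$. Then $E(k,T)\ge\frac12|\bar x_n(T)|$ for any $m$. The trajectories of the hard instances are isometric copies of $\bar x$.*

*Proof.* **The losses.** Embed $V$ in $\mathbb R^d$ by a uniformly random linear isometry, and fix $\zeta>0$. For each $0\le t<T$, which we suppress from the notation, set

$$\ell_i(q)=\langle s_i,q\rangle-c_i,\qquad c_i=\sum_{j<i}\big(\langle g_j^+,g_j^-\rangle_++\zeta\big),\qquad1\le i\le n+1.$$

Let $B\ge1$ bound all $|s_i|$, $c_i$ and $|p|$ at these times, and let $\ell_0(q)=2B|q|-4B^2$. For every $i\ge1$ we have $\ell_0\le\ell_i$ on $|q|\le B$, and $\ell_0\ge\ell_i$ on $|q|\ge4B$. Define

$$\varphi^{(j)}=\max_{0\le i\le j}\ell_i,\qquad f^{(j)}(y)=\min_q\big\{\varphi^{(j)}(q)+\tfrac12|y-q|^2\big\}.$$

Each $f^{(j)}$ is a Moreau envelope, so it is convex with $1$-Lipschitz gradient. At the minimizing $q$ we have $\nabla f^{(j)}(y)=y-q\in\partial\varphi^{(j)}(q)$. The loss at time $t$ is $f=f^{(n+1)}$, and we write $\varphi=\varphi^{(n+1)}$.

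Let $\Pi_j$ be the projection onto $V_j\oplus\dots\oplus V_n$, and let $\delta=\zeta/(12B^2)$. We claim that for $1\le j\le n$,

$$f=f^{(j)}\quad\text{on the open set}\quad O_j=\{y:|\Pi_jy|<\delta\max(1,|y|)\}. \tag{12}$$

Take $y\in O_j$, and let $q$ be the minimizer in $f^{(j)}(y)$. Since $\varphi\ge\varphi^{(j)}$, it suffices to show $\varphi(q)=\varphi^{(j)}(q)$. This is clear if $|q|\ge4B$. Otherwise $|y|\le6B$, because $\varphi^{(j)}$ is $2B$-Lipschitz. As $\ell_0$ is radial and inactive at the origin, the optimality condition reads

$$(1+c)\,q=y-\sum_{i=1}^j\lambda_is_i,\qquad c\ge0,\quad\lambda_i\in[0,1].$$

Hence $(1+c)\Pi_jq=\Pi_jy+\lambda_jg_j^-$. For $i>j$, the vector $s_i-s_j$ lies in the range of $\Pi_j$, and its $V_j$ component is $g_j^+$. Therefore

$$\langle s_i-s_j,q\rangle\le12B^2\delta+\langle g_j^+,g_j^-\rangle_+\le c_i-c_j .$$

So $\ell_i(q)\le\ell_j(q)$, which proves (12). Taking $j=1$ gives $\nabla f(0)=s_1=-g_1^-$, so Assumption 1 holds.

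**What an algorithm learns.** Consider a simulated run in which round $j$ is answered using the functions $f_t^{(j)}$. These depend only on the embedding of $V_1,\dots,V_j$. The queries of round $j$ are thus determined by the random seed and the embedding of $V_1,\dots,V_{j-1}$.

Condition on this information, and let $N=\dim V$. Each vector of a fixed orthonormal basis of $V_j\oplus\dots\oplus V_n$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By concentration on the sphere, a given query falls outside $O_j$ with probability at most $2N\exp(-(d-N)\delta^2/(2N))$. So for some

$$d=O\big(N\delta^{-2}\log(NkQ)\big) \tag{13}$$

(we may assume $\delta\le1$), the event $\mathcal G$ that all queries of every round $j$ lie in $O_j$ has probability at least $\frac12$. On $\mathcal G$, the simulated and real runs coincide by (12).

Negating the embedding on $V_n$ preserves its distribution, the simulated run and $\mathcal G$. It moves $\bar x(T)$ by $2|\bar x_n(T)|$. The triangle inequality then gives

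$$\mathbb E\,|\hat x-\bar x(T)|\ge\tfrac12|\bar x_n(T)|. \tag{14}$$

**The trajectory.** Since $s_{j+1}-s_j=g_j^+-g_{j+1}^-$, we have

$$\ell_{n+1}(p)-\ell_i(p)=S_i-(n+1-i)\zeta,\qquad 1\le i\le n. \tag{15}$$

In case 2, choose $\zeta$ so that $S_i\ge n\zeta$ whenever $s_i\ne g$. Then a piece with slope $g$ attains $\varphi(p)$. Hence $g\in\partial\varphi(p)$ and $\nabla f(\bar x)=g$. By induction $x_t=\bar x(t)$, and (14) finishes this case.

In case 1, (15) gives $\varphi(q)\ge\varphi(p)+\langle g,q-p\rangle-n\zeta$ for all $q$. Let $g'=\nabla f(\bar x)$ and take $q=\bar x-g'$. Adding the subgradient inequality for $g'\in\partial\varphi(q)$ yields $|g-g'|^2\le n\zeta$. Thus $\bar x$ satisfies (1) up to additive errors $e_t$ with

$$|e_t|\le\bar e:=\|h\|_\infty\Big(\sum_{r<0}|g(r)|+T\sqrt{n\zeta}\Big).$$

Let $\Delta_t=\nabla f_t(\bar x(t))-\nabla f_t(x_t)$, and use the unweighted norm. Cocoercivity and $\bar x-x=e-H\Delta$ give $\langle\Delta,K\Delta\rangle\le\langle\Delta,e\rangle$. On the other hand, $\langle\Delta,K\Delta\rangle\ge m\|\Delta\|^2$. This follows from (7) applied to $G$, together with

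$$\sum_{r<t}\langle\Delta_t,\Delta_r\rangle=\tfrac12\Big|\sum_t\Delta_t\Big|^2-\tfrac12\|\Delta\|^2 .$$

Therefore $\|\Delta\|\le\sqrt T\,\bar e/m$ and $|\bar x(T)-x_T|\le(1+T\|h\|_\infty/m)\,\bar e$. Combine this with (14) and let $\zeta\to0$. ∎

Because (12) holds on an open set, the lemma remains true if the oracle also returns higher derivatives wherever they exist. The next theorem therefore applies to Newton methods as well. Together with Corollary 4, it proves the classification stated in Section I.

**Theorem 6.**

*(A) If $m>0$, $a=0$ and $0<\rho<\tau_*$, there are $c,C>0$ such that $E(k,T)\ge c\rho^k$ for all $k\ge1$ and $T\ge Ck$.*

*(B) If $m>0$ and $a>0$, then $\log E(k,T)\ge-(1+o(1))\,\bar mk^2/(4aT)$ in the intermediate regime.*

*(C) If $m<0$, there is a $c>0$ such that $E(k,T)\ge c$ for $1\le k\le cT$. The hard instances have $\max_t|x_t|=O(1)$ and dimension $O(T^3\log(TQ))$.*

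*Proof.* We build a feasible chain with $n=k+1$ levels in each case. We regard $\mathbb C$ as a real plane, with $\langle u,w\rangle=\operatorname{Re}(\bar uw)$.

**Case (A).** Let $I$ be the set of $\gamma>0$ such that $|K-\gamma|\le\rho|K+\gamma|$ on the whole unit circle. It is an interval, possibly empty, because $|K-\gamma|^2-\rho^2|K+\gamma|^2$ is convex in $\gamma$. Since $\rho<\tau_*$, it misses $[1-\rho^2,(1-\rho^2)^{-1}]$. By (10), we may assume that it misses all of $(0,(1-\rho^2)^{-1}]$.

We use a separation argument of the type behind the S-procedure [23]. A *mode* is a triple $(z,g^+,g^-)\in\mathbb C^3$ with $|z|=1$. For a mode, put $g=g^+-g^-$ and $p=-K(z)g$, and define

$$(X,Y)=\big(\langle g^+,p\rangle-\rho^2\langle g^-,p\rangle,\ \langle g^+,g^-\rangle\big).$$

Finite sums of these pairs form a convex cone. We claim that it meets the open cone $\{X>0,\ X>Y\}$. If not, separation gives a $\lambda\in[0,1]$ with $X-\lambda Y\le0$ for every mode.

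If $\lambda=0$, take $g=-1$ and $g^+=rK(z)$. Then $X=(1-\rho^2)r|K|^2-\rho^2\operatorname{Re}K$, which is positive for large $r$, a contradiction.

If $\lambda>0$, take $\gamma=\lambda/(1-\rho^2)$ and $g^\pm=(K(z)\mp\gamma)/(2\gamma)$. Then $p=\gamma(g^++g^-)$ and

$$X-\lambda Y=\frac{|K(z)-\gamma|^2-\rho^2|K(z)+\gamma|^2}{4\gamma}.$$

This is positive for some $z$ because $\gamma\notin I$, again a contradiction.

So there are modes $(z_l,g^{+,l},g^{-,l})$, $l=1,\dots,N_0$, whose sum satisfies $X>Y_+$. Some of them have $g\ne0$, since otherwise $X=0$. The strict inequality survives if $K(z_l)$ is replaced by $K(\Lambda z_l)$ with $\Lambda>1$ close to $1$. Fix such a $\Lambda$ with all $H(\Lambda z_l)\neq0$. Let $V_j=\mathbb C^{N_0}$ and

$$g_j^\pm(t)=c_0\,\rho^j\Lambda^{t-T}\big(z_l^t\,g^{\pm,l}\big)_{l\le N_0},$$

where the constant $c_0>0$ ensures $|g_1^-(t)|\le1$ for $t\le T$.

The inequality $X>Y_+$ says that $\mathrm{Out}_j>\rho^2\,\mathrm{In}_j$, and for $j<n$ the right side equals $\mathrm{In}_{j+1}$. Also $\mathrm{In}_j-\mathrm{Out}_j\ge-\langle g_j,p_j\rangle\ge0$, because $\operatorname{Re}K>0$ on $|z|\ge1$. These two facts force $\mathrm{In}_n>0$, and hence $\mathrm{Out}_n>0$. The chain is therefore feasible. Lemma 5 gives $E(k,T)\ge c_1\rho^k-C_1T\Lambda^{-T}$, which proves (A).

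**Slowly modulated signals.** The other two cases use one estimate. The function $J(z)=(z-1)K(z)=\sum_{i\ge-1}J_iz^{-i}$ has geometrically decaying coefficients, and $J(1)=a$. Suppose

$$g(t)=W(t+1)-W(t),\qquad W(t)=z^tA(t),\qquad|z|=1,$$

where $A$ decays geometrically as $t\to-\infty$. Then $p(t)=-\sum_iJ_iW(t-i)$, so

$$p(t)=-J(z)W(t)-z^t\sum_iJ_iz^{-i}\big(A(t-i)-A(t)\big). \tag{16}$$

The last term is $O(\lambda)$ if $A$ is $\lambda$-Lipschitz. It is $O(\lambda A(t))$ if $A>0$, $\log A$ is $\lambda$-Lipschitz and $\lambda$ is small enough.

**Case (B).** Fix $\epsilon\in(0,1)$, and a point $z_0\ne1$ on the unit circle with $m_0:=\operatorname{Re}K(z_0)\le m+\epsilon$. Let $\nu=1$ if $4m<1$, and $\nu=0$ otherwise. Set

$$v=\frac n{(1-\epsilon)T},\qquad\sigma=v^{2/3},\qquad\alpha=\frac v{2a},\qquad\omega=a\alpha^2(4\nu m_0+1-\nu+\epsilon).$$

Then $v\to0$ and $0<\omega\le(\bar m+5\epsilon)v^2/(4a)$. We use a pulse that crosses the levels at speed $v$:

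$$A_j(t)=e^{-\omega t}\operatorname{sech}\big(\sigma(j-v(t-\epsilon T))\big).$$

Let $V_j=\mathbb R\oplus\mathbb C$ and $g_j(t)=W_j(t+1)-W_j(t)$, where

$$W_j(t)=A_j(t)\Big(-\frac1a,\ \frac{2\nu\alpha z_0^t}{z_0-1}\Big).$$

The function $\log A_j$ is $\lambda$-Lipschitz with $\lambda=\omega+\sigma v=O(v^{5/3})$. Write $r_j=A_j(t+1)/A_j(t)-1$. Applying (16) to each coordinate gives, uniformly in $j$ and $t$,

$$g_j=A_j\big(-r_j/a,\ \ 2\nu\alpha z_0^t(1+O(\lambda))\big),$$

$$p_j=A_j\big(1+O(\lambda),\ \ -2\nu\alpha z_0^t(K(z_0)+O(\lambda))\big).$$

Let the first coordinate of $g_j^+$ be $\alpha A_j$, and let its second coordinate be half that of $g_j$. Set $g_j^-=g_j^+-g_j$. Then

$$\mathrm{Out}_j/A_j^2=\alpha-2\nu\alpha^2m_0-(1-\nu)\alpha^2+O(v\lambda),$$

$$\mathrm{In}_j/A_j^2=\alpha+r_j/a+2\nu\alpha^2m_0+O(v\lambda).$$

With $\xi=\tanh(\sigma(j-v(t-\epsilon T)))$, Taylor expansion gives

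$$A_{j+1}^2/A_j^2=1-2\sigma\xi+O(\sigma^2),\qquad r_{j+1}=\sigma v\xi-\omega+O(\sigma^2v).$$

In $\mathrm{In}_{j+1}/A_j^2$, the terms $-2\alpha\sigma\xi$ and $\sigma v\xi/a$ cancel. So for $j<n$,

$$\frac{\mathrm{Out}_j-\mathrm{In}_{j+1}}{A_j^2}=\frac\omega a-(4\nu m_0+1-\nu)\alpha^2+O(v^{7/3})=\epsilon\alpha^2+O(v^{7/3}).$$

This is positive for small $v$. Also $\mathrm{Out}_n>0$, and $|g_1^-(t)|=O(v)$ for $t\ge0$. The chain is therefore feasible.

At the final time, $|\bar x_n(T)|\ge(1-o(1))e^{-\omega T}$. For $t\le0$ we have $A_j(t)\le2e^{-\epsilon\sigma vT}e^{(\sigma v-\omega)t}$, and so

$$T\sum_{r<0}|g(r)|\le T^{O(1)}e^{-\epsilon v^{5/3}T}=o(e^{-\omega T}).$$

The last step uses $v\to0$ and $v^2T/\log T\to\infty$. Lemma 5 gives $\log E\ge-\omega T-O(1)$. Letting $\epsilon\to0$ proves (B).

**Case (C).** Fix $z_0\ne1$ on the unit circle with $\operatorname{Re}K(z_0)<0$, and note that $H(z_0)\neq0$. Let $M$ be a large integer depending only on $H$. Assume $t_0:=T-nM\ge0$, which holds when $1\le k\le T/(2M)$.

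Let $\psi(u)=\cos(\pi u/2)$ for $|u|\le1$, and $\psi(u)=0$ otherwise. Take $V_j=\mathbb C$ and

$$W_j(t)=\tfrac12z_0^t\,\psi\Big(\frac{t-t_0}M-j\Big),\qquad g(t)=W(t+1)-W(t).$$

Then $g(t)=0$ for $t<t_0$. Also $|W(t)|\le\frac12$, with equality for $t_0+M\le t\le T$. The envelope $z_0^{-t}W(t)$ is $O(1/M)$-Lipschitz, so (16) gives

$$g=(z_0-1)W+O(1/M),\qquad p=-(z_0-1)K(z_0)W+O(1/M),$$

and hence $\bar x=-(z_0-1)H(z_0)W+O(1/M)$. In particular, $\bar x$ is bounded. For $M$ large enough there is a constant $c_0>0$ such that

$$|\bar x_n(T)|\ge c_0,\qquad\langle g(t),p(t)\rangle\ge c_0\quad\text{for }t_0+M\le t<T.$$

It remains to split $g$. Signals not specified below are zero.

- For $t<t_0+M$ we have $g(t)\in V_1$, and we set $g_1^-=-g$. Then $|g_1^-|\le1$, and $S_i=0$ and $s_i=g$ for all $i$.
- For $t_0+jM\le t<t_0+(j+1)M$ with $1\le j<n$, we have $g(t)\in V_j\oplus V_{j+1}$. We set $g_j^+=g_j$ and $g_{j+1}^-=-g_{j+1}$. Then $S_i=\langle g,p\rangle\ge c_0$ for $i\le j$, while $S_i=0$ and $s_i=g$ for $i>j$.
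- For $t\ge T$ any splitting will do.

Part 2 of Lemma 5 gives $E(k,T)\ge c_0/2$. In its proof we may take $\zeta=c_0/n$ and $B=O(1)$, so (13) gives the stated dimension. ∎

We now evaluate (3) and (4) for the standard optimizers.

**Corollary 7.**

1. *Let $x_{t+1}=x_t-\eta\nabla F_t(x_t)$, where the $F_t$ are $\mu$-strongly convex and $L$-smooth, with $|\nabla F_t(0)|$ bounded by a fixed constant. Let $\kappa=L/\mu>1$, $0<\eta<2/L$ and $q=(2-\eta L)/(2-\eta\mu)$. Then*

$$\tau_*=\max\left\{1-\frac1{\sqrt\kappa},\ \ 1-\sqrt q,\ \ \frac{\sqrt\kappa-\sqrt q}{\sqrt\kappa+\sqrt q}\right\}. \tag{17}$$

2. *Consider (2) with $\theta<1$, and let $b=(1-\theta)(1-\beta)$. If $\eta+b\le(1-\theta\beta)^2/(1+\theta\beta)$, then $\tau_*=1-\sqrt{b/(\eta+b)}$.*

3. *Without weight decay, heavy ball and Nesterov's method have $a=\eta/(1-\beta)$ and $m=1-\eta/\eta_c$, where, respectively,*

$$\eta_c=\frac{2(1-\beta)^2}{1+\beta}\qquad\text{and}\qquad\eta_c=\frac{2(1-\beta)^2}{1-\beta+2\beta^2}. \tag{18}$$

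*They obey (5) for $\eta<\eta_c$, and need $\Omega(T)$ rounds for $\eta>\eta_c$.*

*Proof.* For the first part, write $F_t=\frac\mu2|x|^2+(L-\mu)f_t$. Then $K(z)=1+\eta(L-\mu)/(z-1+\eta\mu)$ maps the unit circle onto the circle with diameter $[q,\kappa]$. So $\tau_*\le\tau$ exactly when the intervals

$$\Big[\kappa\,\frac{1-\tau}{1+\tau},\ q\,\frac{1+\tau}{1-\tau}\Big]\qquad\text{and}\qquad\Big[1-\tau^2,\ \frac1{1-\tau^2}\Big]$$

have a common point. Comparing endpoints gives (17).

For the second part, let $\tau=1-\sqrt{b/(\eta+b)}$, so that $K(1)=(1-\tau)^{-2}$. Take $\gamma=(1-\tau^2)^{-1}$ and use the variable $w=\eta/H(z)=z+\theta\beta/z-\theta-\beta$. The unit circle maps to an ellipse with semiaxes $1\pm\theta\beta$. Its right vertex is $b$, where the radius of curvature is $(1-\theta\beta)^2/(1+\theta\beta)$.

In this variable, $\{|K-\gamma|>\tau|K+\gamma|\}$ is an open disc with real center, right endpoint $b$ and radius $2(\eta+b)/(2+\tau)$. By hypothesis this radius is at most the radius of curvature, so the disc lies inside the ellipse. Hence $m>0$ and $\tau_*\le\tau$. Conversely, evaluating (4) at $z=1$ gives $K(1)\le(1-\tau_*)^{-2}$, so $\tau_*\ge\tau$.

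For the third part, both methods have $H(z)=\frac\eta{1-\beta}\big(\frac1{z-1}-\frac{\beta^i}{z-\beta}\big)$. Here $i=1$ for heavy ball, and $i=2$ for Nesterov's method with $x_t$ the look-ahead point. Now use $\max_{|z|=1}\operatorname{Re}\frac1{z-\beta}=\frac1{1-\beta}$ in (3). ∎

## III. Numerical Results

The tables in this section evaluate the closed forms of Corollary 7.

Table I concerns stochastic gradient descent with $\kappa=100$. The sequential baseline runs only the last $k$ steps, and its error decays at rate $\max\{|1-\eta\mu|,|1-\eta L|\}$.

*Table I. Error reduction per round for $\kappa=100$.*

| $\eta L$ | 0.5 | 1 | 1.5 | 1.9 | 200/101 |
|---|---|---|---|---|---|
| Sequential baseline | 0.995 | 0.990 | 0.985 | 0.981 | 0.980 |
| Optimal rate $\tau_*$ | 0.900 | 0.900 | 0.904 | 0.956 | 0.980 |

For every $\eta\le1/L$, formula (17) equals $1-1/\sqrt\kappa$. This is also the optimal rate for minimizing a single function with condition number $\kappa$ [22]. Per digit of accuracy, reproducing an arbitrarily long run on changing losses thus takes as many rounds as solving one static problem.

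At the classical step $\eta=2/(L+\mu)$, shown in the last column, we have $q=1/\kappa$ and $\tau_*=(\kappa-1)/(\kappa+1)$. This equals the sequential rate, so at this step size parallel queries do not improve the rate at all.

Table II lists the thresholds (18) in units of $1/L$.

*Table II. Step sizes above which $\Omega(T)$ rounds are needed.*

| $\beta$ | 0 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $\eta_c$, heavy ball | 2 | 0.333 | 0.0105 | $1.01\times10^{-4}$ |
| $\eta_c$, Nesterov | 2 | 0.500 | 0.0116 | $1.02\times10^{-4}$ |
| Stability limit of heavy ball on a fixed quadratic | 2 | 3 | 3.8 | 3.98 |

Without momentum, every step size below the stability limit can be parallelized. For heavy ball, the two thresholds differ by the factor $(1+\beta)^2/(1-\beta)^2$, which is $361$ at $\beta=0.9$.

## IV. Conclusion

For linear first-order optimizers on smooth convex losses, the circle criterion separates those that can be parallelized over time from those that cannot. When it holds, Algorithm 1 attains the optimal rate (4) or the optimal constant in (5). No randomized algorithm improves on these, even with many more queries per round or with higher derivatives. When the margin is negative, the speedup is at most a constant factor, even along bounded trajectories.

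The lower bounds concern worst-case streams in high dimension, so independent samples or low-dimensional problems may be easier. We have not treated the boundary $m=0$, time-varying coefficients, or nonlinear preconditioning such as that of Adam.
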